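# LONG RANDOM RETARDS ACCELERATE THE GRADIENT METHOD ON QUADRATICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Friedlander, Martínez, Molina, and Raydan proved that the gradient method for a symmetric positive definite system converges whenever each steplength is a suitable inverse Rayleigh quotient of one of the last $m+1$ iterates. We show that a uniformly random choice, with $m$ large, nearly attains the worst-case rate of conjugate gradients, independently of the dimension. Let the spectrum lie in a compact set $K\subset(0,\infty)$, put $\kappa=\max K/\min K$, and let $\theta$ exceed the optimal polynomial convergence factor of $K$, which is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ for an interval. Suppose that only steepest descent steplengths are computed, that the initial memory is not concentrated at one value, and that $m\ge m_0(K,\theta)$. Then the residual after $N$ steps is at most a constant times $\theta^N$, with probability at least $1-Ne^{-cm}$. If two or more kinds of quotient are sampled, the R-factor from every starting point is almost surely at most $\theta$ for large $m$. In that case it is also at most $\exp(-\min\{\kappa^{-1/2},c\,m^{1/54}/\kappa\})$ once $m$ exceeds a threshold independent of $\kappa$.

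**Key words.** gradient method with retards, Barzilai–Borwein method, Rayleigh quotient, conjugate gradient method, randomized steplengths

**AMS subject classifications.** 65F10, 65K05, 90C20

## 1. Introduction

Consider the problem

$$\text{minimize } \tfrac12\langle x,Ax\rangle-\langle b,x\rangle, \tag{1.1}$$

where $A$ is symmetric and positive definite with condition number at most $\kappa$, and the gradient iteration

$$x_{k+1}=x_k-\frac1{\alpha_k}g_k,\qquad g_k=Ax_k-b. \tag{1.2}$$

For a real exponent $q$, put

$$\beta_k^q=\frac{\langle g_k,A^{q-2}g_k\rangle}{\langle g_k,A^{q-3}g_k\rangle}. \tag{1.3}$$

Given a positive integer $m$ and a finite set $Q$ of exponents, the gradient method with retards of Friedlander, Martínez, Molina, and Raydan [7] takes

$$\alpha_k=\beta_{\nu(k)}^{\rho(k)},\qquad k-m\le\nu(k)\le k,\qquad \rho(k)\in Q. \tag{1.4}$$

Steepest descent has $\nu(k)=k$ and $\rho(k)=3$. The two Barzilai–Borwein methods [3] have $\nu(k)=k-1$ and $\rho(k)=3$ or $4$. Theorem 2.1 of [7] states that, for exponents $q\ge1$, the iteration converges for all choices of $\nu(k)\ge0$ and $\rho(k)$. It gives no rate. In the experiments of [7], however, several strategies were comparable with conjugate gradients at low accuracy, among them the random choice of $\nu(k)$.

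R-linear convergence was proved by Dai and Liao [5] for the Barzilai–Borwein method and by Dai [4] for a class of retarded methods. The factor $1-1/\kappa$ was obtained in [10, 11]. Yang and Yuan [16] showed that the exact worst-case factor of either Barzilai–Borwein method is $(\kappa-1)/(\kappa+1)$, the same as for steepest descent. We know of no better published factor for (1.4) with $m$ independent of the dimension. Gu [8] proved doubly exponential convergence of the cyclic strategy from almost every starting point, but the cycle length must exceed half the number of distinct eigenvalues. The factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ can be reached outside the family (1.4), by drawing $\alpha_k$ from an arcsine distribution fitted to the spectral interval [2, 9, 12].

We study (1.4) when $(\nu(k),\rho(k))$ is chosen uniformly at random. For a compact set $K\subset(0,\infty)$ containing the spectrum, let

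$$\chi(K)=\inf\Big\{\max_{K}|P|^{1/j}:\ j\ge1,\ \deg P\le j,\ P(0)=1\Big\}. \tag{1.5}$$

This is the asymptotic factor in the classical bound for conjugate gradients [6]. For an interval it equals $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Fix $\theta\in(\chi(K),1)$. We prove two results, with constants that do not depend on the dimension.

* Let $Q=\{3\}$, which is the random strategy of [7]. Suppose that $m\ge m_0(K,\theta)$ and that no single value fills three quarters of the initial memory. Then $\|g_N\|$ is at most a constant times $\theta^N\|g_0\|$, with probability at least $1-Ne^{-cm}$ (Theorem 2.1). The constant depends on $m$ and on the spread of the initial memory. Thus retards alone give acceleration, over a number of steps exponential in $m$.
* Let $Q$ have at least two elements, for example $Q=\{3,4\}$. If $m\ge m_0(K,\theta,Q)$, then $\limsup\|g_N\|^{1/N}\le\theta$ almost surely, from every starting point. There is also an explicit bound in terms of $m$ and $\kappa$ (Theorem 2.2).

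It was suggested in [7, section 3.1] that efficient strategies imitate an iteration in which the $\alpha_k$ are eigenvalues. Our proof makes this precise. It uses the description of gradient methods by probability measures due to Akaike [1], and the fact that persistent spectral components share one growth rate, which is also used in [16]. The principle that zeros placed where the residual polynomial is large give the optimal rate comes from the theory of Leja points; see [14].

Section 2 contains the convergence analysis. Section 3 treats the start of the iteration and shows in what sense the results are sharp. Section 4 contains concluding remarks.

## 2. Convergence analysis

The arguments apply to matrices of any order and to bounded self-adjoint operators on a real Hilbert space. We scale the problem so that

$$\operatorname{spec}A\subset K,\qquad \max K=1,\qquad \min K=a=1/\kappa .$$

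To start (1.4) we allow arbitrary *starting values* $\beta_j^q\in[a,1]$, for $-m\le j<0$ and $q\in Q$. The start used in [7] is reduced to this one in section 3. Every $\alpha_k$ lies in $[a,1]$, so $|1-\sigma/\alpha_k|\le\kappa$ on $[a,1]$. Also $g_{k+1}=(I-A/\alpha_k)g_k$.

For a probability measure $w$ on $[a,1]$, let $\beta(w)$ and $v(w)$ be its mean and variance. Let $w[\xi_1,\dots,\xi_t]$ be the normalization of $\prod_i(\sigma-\xi_i)^2\,dw(\sigma)$, or the unit mass at $1$ if that measure is zero. It is symmetric in the $\xi_i$.

Let $w_k^q$ be the normalized spectral measure of $A$ at $A^{(q-3)/2}g_k$, or the unit mass at $1$ if $g_k=0$. This convention continues the iteration after termination. We have

$$\beta_k^q=\beta(w_k^q),\qquad w_{k+t}^q=w_k^q[\alpha_k,\dots,\alpha_{k+t-1}].$$

Put $v_k^q=v(w_k^q)$, with $v_k^q=0$ for $k<0$, and

$$\delta_k=\big(v_{\nu(k)}^{\rho(k)}\big)^{1/2}.$$

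When $\nu(k)\ge0$, $\delta_k$ is the eigenvalue residual of the unit vector whose Rayleigh quotient is $\alpha_k$.

### 2.1. Arbitrary choices

We first show that the factor $\chi(K)$ is nearly attained whenever the $\delta_k$ are small on average. Let $K_y=\{\sigma+it:\sigma\in K,\ |t|\le y\}$. Call $(H,y,s)$ *admissible* if $s\ge0$, $0<y\le a+s$, and $H$ is a subharmonic function on $\mathbb C$, finite at $-s$, such that

$$H\le0\ \text{ on }K_y,\qquad H(z)\le\log|z|+O(1)\ \text{ as }z\to\infty .$$

The following lemma is a reverse form of the Bernstein–Walsh inequality.

**Lemma 2.1.** *Let $(H,y,s)$ be admissible, and let $P(z)=\prod_{j=1}^L(1-z/\alpha_j)$ with $\alpha_j\in[a,1]$. Let $S\subset K$ be finite and nonempty, with $\Theta=\min_S|P|>0$. Then*

$$\log\Theta+LH(-s)\le\log P(-s)+\frac6y\sum_{j=1}^L\operatorname{dist}(\alpha_j,S).$$

*Proof.* Let $E$ be the union of the segments $[\sigma-iy,\sigma+iy]$, $\sigma\in S$. Since the zeros of $P$ are real, $|P|\ge\Theta$ on $E$.

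Let $\sigma_j\in S$ be nearest to $\alpha_j$, at distance $d_j>0$. The exterior of the segment through $\sigma_j$ is mapped conformally onto the exterior of the unit disk by a function $\phi_j$ with

$$\phi_j(\sigma_j+x)=\operatorname{sgn}(x)\,\frac{|x|+\sqrt{x^2+y^2}}{y}\qquad(x\in\mathbb R\setminus\{0\}).$$

The Green function

$$G_j(z)=\log\left|\frac{\phi_j(\alpha_j)\phi_j(z)-1}{\phi_j(z)-\phi_j(\alpha_j)}\right|$$

is nonnegative and bounded near infinity, and $G_j(z)+\log|1-z/\alpha_j|$ is harmonic off the segment. Hence

$$\log\Theta+LH-\log|P|-\sum_jG_j$$

is subharmonic off $E$ and bounded above near infinity, and its upper limits on $E$ are nonpositive. The singularity at infinity is removable, so this function is nonpositive by the maximum principle [13].

It remains to bound $G_j(-s)$. Put $U=|\phi_j(\alpha_j)|\le1+2d_j/y$ and $V=|\phi_j(-s)|$. If $\alpha_j>\sigma_j$, then $e^{G_j(-s)}=(UV+1)/(U+V)\le U$. If $\alpha_j<\sigma_j$, then $V-U\ge(\alpha_j+s)/y\ge1$, and

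$$e^{G_j(-s)}=U+\frac{U^2-1}{V-U}\le U+U^2-1\le U^3 .$$

In both cases $G_j(-s)\le6d_j/y$. ∎

**Lemma 2.2.** *Let $(H,y,s)$ be admissible and let $\varepsilon>0$. There is $C_1>0$, depending only on $H,y,s,\varepsilon,a,Q$, such that for all choices in* (1.4) *and all $0\le N_1\le N_2$ with $g_{N_2}\neq0$,*

$$\Big(1+\frac sa\Big)\log\frac{\|g_{N_2}\|}{\|g_{N_1}\|}\le\big(\varepsilon-H(-s)\big)(N_2-N_1)+\frac{12}y\sum_{N_1+m<k<N_2}\delta_k+C_1m. \tag{2.1}$$

*Proof.* Partition $[a,1]$ into $B$ intervals, called cells, of length at most $\eta=\min\{a,\varepsilon y\}/12$. Put

$$\tau=\frac{1}{10B\max_{q\in Q}\kappa^{|q-3|}} .$$

Call a cell $J$ *heavy* at time $j$ if $w_j^3(J)\ge\tau$. Since $w_j^q\le\kappa^{|q-3|}w_j^3$, the other cells have total $w_j^q$-mass at most $1/10$. The inequalities of Chebyshev and Markov therefore give, when $\nu(k)\ge0$:

(∗) Each of the intervals $[\alpha_k-2\delta_k,\alpha_k+2\delta_k]$ and $[a,5\alpha_k/4]$ meets a cell that is heavy at time $\nu(k)$.

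Choose an integer $\Gamma\ge3$ with

$$|H(-s)|+(1+s/a)\log(\kappa/\sqrt\tau)\le\varepsilon(\Gamma-1)/2, \tag{2.2}$$

and put $L_i=m\Gamma^i$. Let $N_1+L_B\le t\le N_2$. For $0\le i\le B$, let $\mathcal H_i$ be the set of cells that are heavy at some time in $[t-L_i,t]$. These sets are nonempty and increasing, so $\mathcal H_i=\mathcal H_{i+1}$ for some $i<B$. For this $i$, put

$$t_0=t-L_{i+1}+m,\qquad t_1=t-L_i,\qquad P(z)=\prod_{t_0\le k<t_1}(1-z/\alpha_k).$$

For $J\in\mathcal H_i$, let $\sigma_J$ maximize $|P|$ on $\overline J\cap K$. If $J$ is heavy at time $j\in[t_1,t]$, then

$$\sqrt\tau\,\|g_t\|\le\kappa^{t-j}\|1_J(A)g_j\|\le\kappa^{L_i}|P(\sigma_J)|\,\|g_{t_0}\|.$$

With $S=\{\sigma_J:J\in\mathcal H_i\}$ and $\Theta=\min_S|P|$, we obtain

$$\log(\|g_t\|/\|g_{t_0}\|)\le\log\Theta+L_i\log(\kappa/\sqrt\tau). \tag{2.3}$$

For $t_0\le k<t_1$, the cells heavy at time $\nu(k)$ belong to $\mathcal H_{i+1}=\mathcal H_i$. By (∗), $\operatorname{dist}(\alpha_k,S)\le2\delta_k+\eta$, and $\sigma_*=\min S$ satisfies $\sigma_*\le4\alpha_k/3$. Consequently

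$$|1-\sigma_*/\alpha_k|\le\max\{1-a/\alpha_k,\,1/3\}\le e^{-a/\alpha_k},$$

and so

$$\log P(-s)\le s\sum_{t_0\le k<t_1}\frac1{\alpha_k}\le-\frac sa\log\Theta .$$

Lemma 2.1 now gives

$$(1+s/a)\log\Theta\le\big(\varepsilon/2-H(-s)\big)(t_1-t_0)+\frac{12}y\sum_{t_0\le k<t_1}\delta_k .$$

Combining this with (2.2), (2.3), and $t-t_0\ge(\Gamma-1)L_i$, we find

$$(1+s/a)\log\frac{\|g_t\|}{\|g_{t_0}\|}\le\big(\varepsilon-H(-s)\big)(t-t_0)+\frac{12}y\sum_{t_0\le k<t}\delta_k .$$

Start at $t=N_2$ and replace $t$ by $t_0$ until $t<N_1+L_B$. Every $t_0$ is at least $N_1+m$. Add the resulting inequalities. The remaining steps, fewer than $m\Gamma^B$, and the possible term $\delta_{N_1+m}\le1$ are absorbed in $C_1m$. ∎

### 2.2. Random choices

From now on the pairs $(\nu(k),\rho(k))$, $k\ge0$, are independent and uniform on $\{k-m,\dots,k\}\times Q$. We show that the $\delta_k$ are small on average as long as the stored quotients are spread out. We begin with independent steplengths.

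**Lemma 2.3.** *Let $w$ be a probability measure on $[a,1]$. Let $\xi_1,\xi_2,\dots$ be independent and identically distributed in $[a,1]$, with variance $D>0$, and put $w^{(t)}=w[\xi_1,\dots,\xi_t]$. Then, for every integer $h\ge1$,*

$$\frac1h\sum_{t=0}^{h-1}\mathbb E\,v(w^{(t)})\le(Dh)^{-1/2}.$$

*Proof.* Put $F_t(\alpha)=\int(\sigma-\alpha)^2dw^{(t)}$, which lies in $[0,1]$ for $\alpha\in[a,1]$. Then

$$F_{t+1}(\xi_{t+1})-F_t(\xi_{t+1})\ge\operatorname{Var}_{w^{(t)}}\big((\sigma-\xi_{t+1})^2\big). \tag{2.4}$$

Indeed, if $w^{(t)}$ is not a point mass, the left side equals the right side divided by $F_t(\xi_{t+1})$. If it is a point mass, the right side is zero and the left side is nonnegative.

Write $\xi_j=\bar\xi+\zeta_j$, where $\bar\xi=\mathbb E\xi_j$. Expanding $(\sigma-\bar\xi-\zeta_{t+1})^2$ shows that the right side of (2.4) has expectation at least $4D\,\mathbb Ev(w^{(t)})$. The left side equals

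$$F_{t+1}(\bar\xi)-F_t(\bar\xi)-2\zeta_{t+1}\big(\beta(w^{(t+1)})-\beta(w^{(t)})\big).$$

By independence, $\mathbb E[\zeta_{t+1}\beta(w^{(t)})]=0$. By symmetry and the Cauchy–Schwarz inequality,

$$\big|\mathbb E[\zeta_{t+1}\beta(w^{(t+1)})]\big|=\frac{\big|\mathbb E[(\zeta_1+\dots+\zeta_{t+1})(\beta(w^{(t+1)})-\frac12)]\big|}{t+1}\le\frac12\sqrt{\frac D{t+1}} .$$

Summing over $t$ gives $4D\sum_{t<h}\mathbb Ev(w^{(t)})\le1+2\sqrt{Dh}$. This proves the lemma if $Dh\ge1/4$. Otherwise the bound is trivial. ∎

Let $\mathcal F_k$ be generated by the choices made before step $k$. Let $\pi_k$ be the conditional law of $\alpha_k$, that is, the empirical distribution of the stored quotients, and let $D_k$ be its variance. Put $D_k=0$ for $k<0$, and let $V_k$ be the average of $v_k^q$ over $q\in Q$. We use two facts.

*Coupling.* The laws of $\nu(k+t)$ and $\nu(k)$ differ by at most $t/(m+1)$ in total variation. Hence, given $\mathcal F_k$, the values $\alpha_k,\dots,\alpha_{k+h-1}$ can be coupled with independent draws from $\pi_k$ so that they all agree with probability at least $1-h^2/m$.

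*Concentration.* Let $Y_k\in[0,1]$ be $\mathcal F_{k+h}$-measurable. For a sum over $n$ consecutive indices, and for either sign,

$$\mathbb P\Big(\pm\sum_k\big(Y_k-\mathbb E[Y_k\mid\mathcal F_k]\big)>\eta n\Big)\le e^{-2\eta^2n/h}. \tag{2.5}$$

This is the Azuma–Hoeffding bound. Each residue class modulo $h$ gives a martingale, and Hölder's inequality bounds the moment generating function of the whole sum by $e^{h\lambda^2n/8}$.

**Lemma 2.4.** *Let $d,\eta>0$, let $h$ be an integer with $1\le h\le dm/2$, and let $N\ge m$. With probability at least $1-2e^{-2\eta^2N/h}$,*

$$\frac1N\sum_{k=0}^{N-1}\delta_k^2\,1\{D_{\nu(k)}\ge d\}\le\sqrt{\frac2{dh}}+\frac{2h^2}m+2\eta .$$

*Proof.* The conditional expectation of the $k$th term is the average of $V_j1\{D_j\ge d\}$ over $k-m\le j\le k$. By (2.5), except with probability $e^{-2\eta^2N}$, the sum is therefore at most

$$\sum_{j<N}V_j1\{D_j\ge d\}+\eta N .$$

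Put $Y_k=1\{D_k\ge d/2\}\,h^{-1}\sum_{t=0}^{h-1}V_{k+t}$. By coupling and Lemma 2.3,

$$\mathbb E[Y_k\mid\mathcal F_k]\le\sqrt{2/(dh)}+h^2/m .$$

For $0\le t<h$, the measures $\pi_{k+t}$ and $\pi_k$ differ by at most $h/m$ in total variation, so $D_{k+t}\le D_k+d/2$. It follows that

$$\sum_{j<N}V_j1\{D_j\ge d\}\le h+\sum_{k=0}^{N-1}Y_k .$$

Apply (2.5) to $Y_k$ and use $h/N\le h^2/m$. ∎

### 2.3. Steepest descent steplengths only

In this subsection $Q=\{3\}$, and we omit the superscript. The stored quotients can now be nearly equal although the gradient is far from an eigenvector, and Lemma 2.4 does not cover such steps. We show that this situation is unstable. We then show that, unless it is inherited from the starting values, it is very likely preceded by a decrease of $\|g_k\|$ that compensates for the time spent in it.

We use the Kolmogorov–Rogozin inequality [15] in the following form. Suppose that a law gives mass at most $1-p$ to every closed interval of length $\lambda$. Then a sum of $L$ independent draws lies in a given interval of length $\lambda'\ge\lambda$ with probability at most $C\lambda'/(\lambda\sqrt{pL})$, where $C$ is absolute.

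**Lemma 2.5.** *Let $\Lambda\ge1$ and $0<p<1$. There are a power of two $L_0\le C_0\Lambda^2/p$, with $C_0$ absolute, and a constant $M=M(\Lambda,p)$ with the following property. Let $\pi,w$ be probability measures on $[a,1]$, let $\mu\in[a,1]$ and $u>0$, and assume that*

$$\pi([\mu-u,\mu+u])\ge\tfrac12,\qquad v(w)\ge Mu,$$

*and that every closed interval of length $u/\Lambda$ has $\pi$-mass at most $1-p$. Then there is $L\in\{1,2,4,\dots,L_0\}$, determined by $\pi,\mu,u$, such that for independent draws $\xi_i$ from $\pi$,*

$$\mathbb P\Big(\max_{t\in\{L-1,L\}}|\beta(w^{(t)})-\mu|>u\Big)\ge\frac1{24}.$$

*Proof.* Choose $L_0$ so that the Kolmogorov–Rogozin bound, with $\lambda=u/\Lambda$ and $\lambda'=2u$, is at most $1/4$. Translate so that $\mu=0$. Call $\xi$ *near* if $|\xi|\le3u$, and *far* otherwise.

Put $n_j=\int|\sigma|^jdw$. Hölder's inequality gives $n_{j-i}\le n_jn_2^{-i/2}$ for $j\ge2$ and $0\le i\le j$. For $M\ge1$ we have $u\le1$ and $u/\sqrt{n_2}\le M^{-1/2}$.

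Let $t\le L_0$, let $\xi_1,\dots,\xi_t$ be near, and put $S_t=\sum_i\xi_i$ and $R_t(\sigma)=\prod_i(\sigma-\xi_i)^2$. Expanding $R_t$ in powers of $\sigma$ gives

$$\int R_t\,dw=n_{2t}(1+o(1)),\qquad\int\sigma^2R_t\,dw=n_{2t+2}(1+o(1)),$$

$$\int\sigma R_t\,dw=n_{2t}\big(b_t-2S_t+u\,o(1)\big),\qquad b_t=\frac1{n_{2t}}\int\sigma^{2t+1}dw .$$

Here $o(1)\to0$ as $M\to\infty$, uniformly for fixed $L_0$. Since $n_{2t+2}\ge n_{2t}n_2$, we can fix $M$ so that

$$\int\sigma^2dw^{(t)}\ge8u,\qquad\text{and}\qquad|\beta(w^{(t)})|\le u\ \Longrightarrow\ |S_t-b_t/2|\le u. \tag{2.6}$$

Let $\varphi\le1/2$ be the probability of a far draw. If $\varphi\le1/(4L_0)$, take $L=L_0$. All $L$ draws are near with probability at least $3/4$, while $|S_L-b_L/2|\le u$ has probability at most $1/4$. By (2.6), the probability in the lemma is at least $1/2$.

Otherwise, choose the power of two $L\le L_0$ with $1/4<L\varphi\le1/2$. Let $w'$ result from $w$ by $L-1$ near values, let $|\xi'|\le u$, and let $\xi''$ be far. We claim that one of

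$$\beta(w'),\qquad\beta(w'[\xi']),\qquad\beta(w'[\xi'']) \tag{2.7}$$

exceeds $u$ in modulus. Suppose not, and put $n'_j=\int\sigma^jdw'$. Then $|n_1'|\le u$, $n_2'\ge8u$, and

$$\beta(w'[\xi])=\frac{n_3'-2\xi n_2'+\xi^2n_1'}{n_2'-2\xi n_1'+\xi^2}.$$

For $\xi\in\{\xi',\xi''\}$ we have $|\xi|\le1$, and hence

$$|n_3'-2\xi n_2'|\le un_2'+4u|\xi|\le n_2'\,(u+|\xi|/2).$$

Thus $2|\xi''-\xi'|\le2u+(|\xi'|+|\xi''|)/2$. This gives $|\xi''|\le3u$, a contradiction.

Now draw all these values independently from $\pi$, conditioned on their respective ranges. One of the quantities (2.7) exceeds $u$ in modulus with probability at least $1/3$. The three measures in (2.7) have, respectively, the laws of:

* $w^{(L-1)}$, given that the first $L-1$ draws are near;
* $w^{(L)}$, given in addition that $|\xi_L|\le u$;
* $w^{(L)}$, given that exactly one of the $L$ draws is far, by symmetry.

These conditions have probabilities at least $1/2$, $1/4$, and $L\varphi(1-\varphi)^{L-1}\ge1/8$. The lemma follows. ∎

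Given $\Lambda$, fix $p>0$ so small that

$$p\,(2\log_2L_0+3)\le10^{-5}. \tag{2.8}$$

This is possible because $L_0\le C_0\Lambda^2/p$. Let $r_k$ be the length of the shortest closed interval of $\pi_k$-mass at least $1-p$. Put $\gamma=10^{-4}$ and

$$f_j=\int(\sigma-\alpha_j)^2dw_j=v_j+(\beta_j-\alpha_j)^2\le1,\qquad\text{so that}\qquad\|g_{j+1}\|\le\kappa\sqrt{f_j}\,\|g_j\|. \tag{2.9}$$

**Lemma 2.6.** *There are $m_1$ and $c>0$, depending only on $\Lambda$, such that for $m\ge m_1$ and each $k\ge m/100$, with probability at least $1-e^{-cm}$, one of the following holds:*

(i) *$r_j\le2r_k/\Lambda$ for some $j\in[k-m/100,k)$;*

(ii) *$f_j\le(M+4)r_k$ for at least $\gamma m$ indices $j\in[k-m/100,k)$.*

*Proof.* Let $\mu_j$ be the least median of $\pi_j$, and let $d_j$ be the least $d$ with $\pi_j([\mu_j-d,\mu_j+d])\ge49/50$. Put

$$u_j=\min\{v_j/M,\ \Lambda r_j/2\}.$$

These quantities are $\mathcal F_j$-measurable. If $u_j>d_j$, then Lemma 2.5 applies to $\pi_j,w_j,\mu_j,u_j$ and supplies an integer $L(j)$. Call $j$ *successful* if $|\alpha_j-\mu_j|\le d_j$ and, in addition,

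$$u_j\le d_j\qquad\text{or}\qquad\max_{t\in\{L(j)-1,L(j)\}}|\beta_{j+t}-\mu_j|>u_j .$$

This event is $\mathcal F_{j+L_0}$-measurable. By coupling, its probability given $\mathcal F_j$ is at least $1/24-1/50-L_0^2/m$, which exceeds $1/50$ for large $m$. Apply (2.5) with $\eta=1/250$. For large $m$, with probability at least $1-e^{-cm}$, there are at least $1.5\gamma m$ successful indices in $[k-m/100,k-L_0]$. Assume that this occurs.

Let $I$ be an interval of length $r_k$ with $\pi_k(I)\ge1-p$. For the indices $j$ under consideration, $\pi_j(I)\ge1-p-1/100\ge49/50$. Hence $\mu_j\in I$ and $d_j\le r_k$.

At most $2pm$ indices $i\in[k-m,k]$ have $\beta_i\notin I$. Discard $j$ if one of $j$, $j+L-1$, $j+L$ is such an index, for some $L\in\{1,2,4,\dots,L_0\}$. By (2.8), at least $\gamma m$ successful indices remain. Each of them satisfies

$$u_j\le r_k,\qquad|\alpha_j-\beta_j|\le2r_k .$$

If (i) fails, each of them has $v_j\le Mr_k$, and (ii) follows. ∎

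Let $\Delta$ be the length of the shortest closed interval that contains at least three quarters of the $m+1$ numbers $\beta_{-m},\dots,\beta_0$.

**Theorem 2.1.** *Let $Q=\{3\}$ and $\chi(K)<\theta<1$. There are positive constants $m_0,c,C$, depending only on $K$ and $\theta$, with the following property. Let $m\ge m_0$, let $A$ have spectrum in $K$, and let $x_0$ and the starting values be such that $\Delta>0$. Then, for independent uniform retards and every $N\ge1$,*

$$\mathbb P\Big(\|g_N\|\le(C/\Delta)^m\,\theta^N\|g_0\|\Big)\ge1-Ne^{-cm}.$$

*Proof.* Taking $C\ge\kappa/\theta$ settles the case $N<m$, so let $N\ge m$. We need only consider paths with $g_N\ne0$.

*Choice of constants.* Fix $\theta'\in(\chi(K),\theta)$. By (1.5) and continuity, there are $j\ge1$, a polynomial $P$ of degree at most $j$ with $P(0)=1$, and $y\in(0,a]$ such that $|P|\le(\theta')^j$ on $K_y$. Put

$$H=j^{-1}\log|P|-\log\theta' . \tag{2.10}$$

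Then $(H,y,0)$ is admissible and $H(0)=-\log\theta'$. Define

$$\varepsilon=\tfrac12\log(\theta/\theta'),\qquad\Phi(t)=\log\|g_t\|+t(\varepsilon-\log\theta),\qquad\omega=\varepsilon+\log(\kappa/\theta).$$

Lemma 2.2 and (2.9) give

$$\Phi(t)-\Phi(k)\le\frac{12}y\sum_{k+m<i<t}\delta_i+C_1m\qquad(0\le k\le t\le N), \tag{2.11}$$

$$\Phi(i+1)-\Phi(i)\le\omega+\tfrac12\log f_i\le\omega . \tag{2.12}$$

Choose $\Lambda>2$ with $\frac\gamma2\log(\Lambda/2)\ge\omega$. This determines $p$ and $M$. Then choose $r_*\in(0,1)$ with

$$\tfrac\gamma2\log\big((M+4)r_*\big)\le-\omega-C_1 .$$

Call a time $k\ge0$ *stagnant* if $r_k\le r_*$. If $k$ is not stagnant, Chebyshev's inequality gives $D_k\ge d:=pr_*^2/4$.

*The good event.* In Lemma 2.4 choose $\eta$ small, then $h$ large, and then $m_0$ large. By the Cauchy–Schwarz inequality we obtain

$$\frac{12}y\sum_{i=0}^{N-1}\delta_i\,1\{D_{\nu(i)}\ge d\}\le\varepsilon N \tag{2.13}$$

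except with probability $2e^{-2\eta^2m/h}$. Assume (2.13), and assume the conclusion of Lemma 2.6 for all $k\in[m/100,N]$. After adjusting $c$ and $m_0$, this event has probability at least $1-Ne^{-cm}$.

*Backward decomposition.* Start with $t=N$. If $[0,t]$ contains no stagnant time, apply (2.11) to $[0,t]$ and stop. Otherwise, let $k$ be the last stagnant time in $[0,t]$ and apply (2.11) to $[k,t]$. In either case, every term of the sum has $D_{\nu(i)}\ge d$.

From a stagnant $k$, follow alternative (i) of Lemma 2.6 for as long as it holds and the index is at least $m/100$. This gives $k=j_0>\dots>j_\ell\ge0$, where $\ell\ge0$, with

$$r_{j_\ell}\le r_*(2/\Lambda)^\ell,\qquad k-j_\ell\le\ell m .$$

Suppose first that $j_\ell\ge m/100$. Then (ii) holds at $j_\ell$. Put $t'=\lceil j_\ell-m/100\rceil<k$. By (2.12),

$$\Phi(k)-\Phi(t')\le\omega(\ell+1)m+\frac{\gamma m}2\Big(\log\big((M+4)r_*\big)-\ell\log\frac\Lambda2\Big)\le-C_1m .$$

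This cancels the term $C_1m$ incurred on $[k,t]$. Repeat the procedure with $t'$ in place of $t$.

Suppose next that $j_\ell<m/100$. The interval defining $r_{j_\ell}$ has $\pi_0$-mass at least $1-p-1/100>3/4$. Hence $\Delta\le(2/\Lambda)^\ell$. Since $\omega\le\log(\Lambda/2)$,

$$\Phi(k)-\Phi(0)\le\omega(\ell+1)m\le\omega m+m\log(1/\Delta),$$

and we stop.

Adding all the estimates and using (2.13), we obtain

$$\Phi(N)-\Phi(0)\le\varepsilon N+(C_1+\omega)m+m\log(1/\Delta).$$

This is the assertion, with $C=e^{C_1+\omega}$. ∎

### 2.4. Several exponents

With two exponents, the stored quotients can be nearly equal only when the variances $v_j^q$ are small on average. This removes the hypothesis on the starting values and the restriction on $N$.

**Theorem 2.2.** *Let $Q$ have at least two elements. Let $A$ have spectrum in $K$, and let $x_0$ and the starting values be arbitrary. For independent uniform choices in* (1.4), *put $R=\limsup_{N\to\infty}\|g_N\|^{1/N}$.*

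(a) *For every $\theta>\chi(K)$ there is $m_0$, depending only on $K,\theta,Q$, such that $R\le\theta$ almost surely if $m\ge m_0$.*

(b) *There are $m_Q$ and $c_Q>0$, depending only on $Q$, such that for $m\ge m_Q$, almost surely,*

$$R\le\exp\Big(-\min\Big\{\frac1{\sqrt\kappa},\ \frac{c_Q\,m^{1/54}}\kappa\Big\}\Big).$$

*Proof.* For $t>0$, the function $\sigma^t/(1+t\sigma)$ is nondecreasing on $(0,1]$, and $\sigma^{-t}/(1+t-t\sigma)$ is nonincreasing. Reweighting a measure by a nondecreasing function cannot lower its mean, and reweighting by a nonincreasing function cannot raise it. Therefore, for $j\ge0$,

$$\beta_j^{q+t}\ge\beta_j^q+\frac{t\,v_j^q}{1+t\beta_j^q},\qquad\beta_j^{q-t}\le\beta_j^q-\frac{t\,v_j^q}{1+t-t\beta_j^q}.$$

So $|\beta_j^{q'}-\beta_j^q|\ge c_0v_j^q$ for distinct $q,q'\in Q$, where $c_0>0$ depends only on $Q$. For $j<0$ this is trivial. Two independent uniform exponents differ with probability at least $1/2$, so the variance of $\beta_j^q$ over $q\in Q$ is at least $c_0^2V_j^2/4$. Averaging over the memory gives

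$$\frac1{m+1}\sum_{j=k-m}^kV_j\le\frac2{c_0}\sqrt{D_k}. \tag{2.14}$$

Let $N\ge m$ and $d>0$. Split $[0,N)$ into runs of at most $m+1$ consecutive indices, using as few runs as possible. In each run, apply (2.14) at the last index with $D_k<d$, if there is one. This yields

$$\sum_{j<N}V_j1\{D_j<d\}\le6N\sqrt d/c_0 .$$

As in the first paragraph of the proof of Lemma 2.4, it follows that

$$\frac1N\sum_{k=0}^{N-1}\delta_k^2\,1\{D_{\nu(k)}<d\}\le6\sqrt d/c_0+\eta$$

except with probability $e^{-2\eta^2N}$. For $m\ge64$, add this to Lemma 2.4 with

$$d=m^{-2/9},\qquad h=\lceil m^{4/9}\rceil,\qquad\eta=m^{-1/9}.$$

The Borel–Cantelli lemma and the Cauchy–Schwarz inequality give, almost surely,

$$\limsup_{N\to\infty}\frac1N\sum_{k=0}^{N-1}\delta_k\le\delta:=C_Qm^{-1/18},$$

where $C_Q$ depends only on $Q$. If the iteration terminates, then $R=0$. Otherwise, let $N_2\to\infty$ and then $\varepsilon\to0$ in Lemma 2.2. For every admissible triple,

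$$(1+s/a)\log R\le-H(-s)+12\delta/y. \tag{2.15}$$

For (a), use (2.10) and $s=0$. Then $R\le\theta'e^{12\delta/y}$, which is at most $\theta$ for large $m$.

For (b), put $y=\delta^{2/3}$, and choose $m_Q\ge64$ so that $400y\le1$ for $m\ge m_Q$. Let $\lambda=\max\{a,400y\}$ and $s=\lambda-a$. The Green function $G$ of $[a,1+a]$ with pole at infinity satisfies

$$\cosh G(z)=|z-a|+|z-a-1| .$$

Thus $G\le2\operatorname{arsinh}\sqrt y\le2\sqrt y$ on $K_y$, and $G(-s)=2\operatorname{arsinh}\sqrt\lambda\ge1.7\sqrt\lambda$. Apply (2.15) with $H=G-2\sqrt y$:

$$\frac\lambda a\log R\le-1.7\sqrt\lambda+14\sqrt y\le-\sqrt\lambda .$$

Hence $\log R\le-\min\{\sqrt a,\ a/(20\delta^{1/3})\}$, which is (b). ∎

## 3. Particular choices of $\alpha_k$

The random strategy (3.2) of [7] has no starting values. During the first $m$ steps it draws $\nu(k)$ from $\{0,\dots,k\}$. If we condition on those steps and regard $x_m$ as the initial point, we are in the setting of section 2.

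Theorem 2.2 therefore holds unchanged for this start. Since $\|g_m\|\le\kappa^m\|g_0\|$, Theorem 2.1 holds with a larger $C$, and with $\Delta$ computed from $\beta_0^3,\dots,\beta_m^3$. This $\Delta$ is positive for almost every initial point.

**Proposition 3.1.** *Let $Q=\{3\}$ and $m\ge2$, and let the matrix $A$ have at least two distinct eigenvalues. For Lebesgue almost every $x_0$, the start of* [7] *gives $\Delta>0$, whatever the first $m$ retards are.*

*Proof.* If $\Delta=0$, then $\beta_{j+1}=\beta_j$ for some $0\le j<m$. For each of the finitely many choices of retards, $\beta_{j+1}-\beta_j$ is a rational function of $x_0$. It suffices to show that this function is not identically zero.

Let $g_0$ have nonzero components along exactly two eigenvectors, with distinct eigenvalues. Let $z_k$ be the logarithm of the ratio of the squared components of $g_k$. Direct substitution gives $z_{k+1}=z_k-2z_{\nu(k)}$, the retarded form of the familiar two-dimensional recurrence (see [16]). Every $z_k$ is thus an odd multiple of $z_0$. If $z_0\ne0$, then $z_{j+1}\ne z_j$, and so $\beta_{j+1}\ne\beta_j$. ∎

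The proposition gives no lower bound on $\Delta$. To know $\Delta$ in advance, take two distinct Rayleigh quotients of $A$ and use each for half of the starting values. For $m\ge5$, $\Delta$ is then at least their difference, for every $x_0$. Theorem 2.1, applied with a slightly smaller $\theta$, has the following consequence.

**Corollary 3.2.** *Let $Q=\{3\}$ and $\Delta_0>0$. For a run of $N$ steps use the memory $m=m_N$, where $m_N/\log N\to\infty$ and $m_N/N\to0$, and starting values with $\Delta\ge\Delta_0$. Then, for every $\theta>\chi(K)$,*

$$\mathbb P\big(\|g_N\|\le\theta^N\|g_0\|\big)\to1\qquad(N\to\infty),$$

*uniformly in the dimension, in $x_0$, and in $A$ with spectrum in $K$.*

Two examples show in what sense these results are sharp.

(a) *For an interval, the factor $\chi(K)$ cannot be lowered.* Let $K=[a,1]$ with $a<1$, let $A$ be multiplication by $\sigma$ on $L^2(a,1)$, and let $g_0=1$. Any gradient method has $g_N=P(A)g_0$, with $\deg P\le N$ and $P(0)=1$. Expansion in Legendre polynomials gives

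$$\frac{\|g_N\|}{\|g_0\|}\ge\frac{\max_K|P|}{N+1}\ge\frac{\chi(K)^N}{N+1}.$$

For each $N$, Gauss quadrature gives a diagonal matrix of order $N+1$ with the same lower bound.

(b) *The hypotheses $\Delta>0$ and $|Q|\ge2$ cannot be dropped.* Let $Q=\{3\}$, $A=\operatorname{diag}(a,1)$, and $g_0=(1,1)^t$, and let all starting values equal $(1+a)/2$. This is the classical balanced example, also used in [10, 16]. Every choice of retards gives $\alpha_k=(1+a)/2$ for all $k$, and hence the factor $(\kappa-1)/(\kappa+1)$.

## 4. Concluding remarks

The theorem of [7] says that all choices in (1.4) converge. We have shown that, with a long enough memory, typical choices converge at nearly the optimal polynomial rate. The required memory does not depend on the dimension, and the sampling rule uses no spectral information.

The results have limitations. They assume exact arithmetic. The memory required by the proofs is very large: Theorem 2.2(b) reaches the order $\kappa^{-1/2}$ only for $m$ of order $\kappa^{27}$. They therefore do not explain the performance observed in [7] with $m=5$. With a single exponent and fixed $m$, Theorem 2.1 needs $\Delta>0$ and is informative only for $N<e^{cm}$. We have not proved an almost sure asymptotic rate in that case, nor any acceleration for the deterministic strategies of [7].
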